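\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}

\title{Two Anchors Buy a Cube Root: Optimal Distortion of\\ Anchor-guided Alignment under Gaussian Label Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two coarse anchor labels identify the mean and variance of a Gaussian reward. We determine what anchors are worth when annotator disagreement is not Gaussian. Utilities have an arbitrary joint law with values in $[0,\beta]$ and are perceived with standard normal noise. Each annotator either compares two responses or grades one against $k$ common thresholds fixed in advance. We prove that the optimal distortion, the worst-case ratio of the best average utility to that of the learned policy, is $\rho+O(\sqrt{\log(2+\rho)})$ with $\rho=(\beta/\sqrt\pi)^{1/(k+1)}$, uniformly in $k$ and $\beta$. The lower bound holds with unlimited data, and an explicit zero-sum game attains it. Two anchors thus reduce the linear distortion of comparison data to its cube root, and no further. Two examples show how this gain can be lost. For well-separated interior thresholds, maximizing a fitted Gaussian reward has distortion at least $(1-o(1))\beta/\sqrt\pi$, even when the fit to every label probability is exact. For thresholds at fixed quantiles of the pooled scores, every method has distortion $\Omega(\beta)$.
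\end{abstract}

\section{Introduction}

Reward models for language model alignment are trained on feedback from people who disagree with one another. Fang, Han, Zhang and Zhou \cite{fang} describe this disagreement by a Gaussian utility whose mean and variance depend on the response. They supplement pairwise comparisons with two \emph{anchors}, which record whether the utility exceeds a low and a high threshold. They prove that the anchors identify both parameters and give a convergence rate for a joint likelihood estimator. In their model, enough data therefore reveal the response with the highest average utility.

That argument solves two equations for two unknowns, so it relies on the Gaussian shape. A pluralistic population need not have this shape. A small group may care greatly about a response to which everyone else is indifferent. For arbitrary populations with bounded utilities, G\"olz, Haghtalab and Yang \cite{golz} showed that, with one comparison per annotator, every method can lose a factor of order $\beta$ in average utility. Here $\beta$ is the range of utilities in units of the label noise, and the worst-case factor is called \emph{distortion}. We ask how much of this loss anchors can remove, and whether the Gaussian estimator removes it.

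We keep the two label types of \cite{fang} and their Gaussian noise, and we let the annotators' utilities have any joint law with values in $[0,\beta]$. Each annotator supplies one comparison or one grade. There are three main results.
(1) With $k$ common thresholds fixed in advance, the optimal distortion is $\rho=(\beta/\sqrt\pi)^{1/(k+1)}$ up to an additive $O(\sqrt{\log(2+\rho)})$. The lower bound covers every real threshold vector and methods that know all label probabilities exactly.
(2) For well-separated interior thresholds, the Gaussian estimator can gain nothing to leading order. This happens on two responses, on data that the Gaussian model fits perfectly.
(3) Placing thresholds at fixed quantiles, as in the experiments of \cite{fang}, forces linear distortion on every method.
Table~\ref{tab} shows the case of two anchors.

\begin{table}[h]
\centering
\caption{Distortion as $\beta\to\infty$ in the model of Section~\ref{sec:pre}.}\label{tab}
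\small
\begin{tabular}{llll}
\toprule
Feedback & Method & Distortion & Reference\\
\midrule
Comparisons only & best & $(1+o(1))\,\beta/\sqrt\pi$ & \eqref{eq:D0}, after \cite{golz}\\
Two anchors only, best thresholds & best & $\Theta(\beta^{1/2}(\log\beta)^{-1/4})$ & Proposition~\ref{prop:alone}\\
Both, best thresholds & best & $(1+o(1))\,(\beta/\sqrt\pi)^{1/3}$ & Theorem~\ref{thm:main}\\
Both, separated interior thresholds & Gaussian fit & $\ge(1-o(1))\,\beta/\sqrt\pi$ & Theorem~\ref{thm:gauss}\\
Both, quantile thresholds & best & $\Theta(\beta)$ & Proposition~\ref{prop:quant}\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Related work.}
\textbf{\emph{(i) Distortion of alignment.}} Distortion originates in voting theory \cite{pr}. The closest result to ours is in \cite{golz}: under Bradley--Terry noise and one comparison per annotator, the optimal distortion is $(\frac12+o(1))\beta$. It is attained by maximal lotteries \cite{fishburn} and by Nash learning \cite{munos}. See \cite{halpern} for a survey and \cite{brodkey} for groupwise guarantees. From \cite{golz} we take the framework, the idea of hiding one good response among many copies of a bad one, and the use of a linear bound on the payoff of a game. To our knowledge, the optimal distortion with anchors has not been determined before.

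\textbf{\emph{(ii) Cardinal queries in social choice.}} Geometrically spaced utility levels are a known device. Amanatidis et al.\ \cite{amanatidis} use them with value queries to obtain distortion $O(m^{1/(k+1)})$ for $m$ alternatives. Latifian and Voudouris \cite{latifian} prove that $k$ thresholds give distortion $\Theta(n^{1/k})$ for deterministic and $\Theta(n^{1/(k+1)})$ for randomized matching of $n$ agents. Our thresholds follow the same pattern. Those models are noiseless, so two utilities between the same thresholds get the same threshold answers. With Gaussian noise, every label probability changes whenever a utility changes, and a method may combine these probabilities with huge weights of either sign. Our lower bound must exclude such cancellations. It does so with a Descartes-type sign rule of the kind found in total positivity \cite{karlin}. Duality has been used for distortion before, for example in \cite{kempe}.

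\textbf{\emph{(iii) Ordinal labels and distributional rewards.}} Comparisons are combined with direct labels in \cite{xu,fageot} to estimate a single score function. Siththaranjan et al.\ \cite{sith} propose distributional rewards as a response to hidden context. Bond and Lang \cite{bond} show that rankings of group means from ordinal surveys depend on the assumed latent distribution. Theorem~\ref{thm:gauss} is a quantitative relative of their observation in which the comparison data are matched as well.

\section{Preliminaries}\label{sec:pre}

Fix a prompt with responses $\mathcal Y=\{1,\dots,N\}$. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $\bar\Phi=1-\Phi$. We often use $\bar\Phi(t)\le\frac12e^{-t^2/2}$ for $t\ge0$.

\textbf{Populations and labels.} A population is any law of a vector $u\in[0,\beta]^N$. An annotator draws $u$ from this law and perceives $U(y)=u(y)+\epsilon(y)$, where the $\epsilon(y)$ are i.i.d.\ standard normal and independent of $u$. Fix real thresholds $\tau_1<\dots<\tau_k$. A comparison is the label $\mathbf 1\{U(y)>U(y')\}$. A grade is the vector of anchor labels $(\mathbf 1\{U(y)\ge\tau_j\})_{j\le k}$. Each comparison or grade comes from a fresh annotator, so the law of the data is determined by
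\[
p(y,y')=\E\,\Phi\Big(\frac{u(y)-u(y')}{\sqrt2}\Big),\qquad q_j(y)=\E\,\Phi(u(y)-\tau_j).
\]
We center the two links by putting
\[
\psi(t)=2\Phi(t/\sqrt2)-1,\qquad f_\theta(t)=\Phi(t-\theta)-\Phi(-\theta).
\]
The function $\psi$ is odd and increasing, and it is concave on $[0,\infty)$. For $t\ge0$,
\begin{equation}\label{eq:psi}
\psi(t)\le\frac t{\sqrt\pi},\qquad 0\le1-\psi(t)\le e^{-t^2/4},\qquad
\psi'(t)=\frac{e^{-t^2/4}}{\sqrt\pi}=2\int\varphi(t-\theta)\varphi(\theta)\,d\theta .
\end{equation}

\textbf{Distortion.} A policy $\xi$ is a distribution on $\mathcal Y$. Its welfare is $W(\xi)=\sum_y\xi(y)W(y)$, where $W(y)=\E u(y)$. A \emph{method} knows $\beta$ and $\tau$ and maps $(p,q)$ to a policy $\xi$. Its distortion is the least $D\ge1$ such that $\max_yW(y)\le D\,W(\xi)$ for every $N$ and every population. Let $D(\tau,\beta)$ be the smallest distortion of a method, and let
\[
D_k(\beta)=\inf_{\tau_1<\dots<\tau_k}D(\tau,\beta).
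\]
The expected output of a procedure that samples labels is a function of $(p,q)$, even if it chooses the responses to query adaptively. Lower bounds for methods therefore hold for expected welfare at every sample size.

\textbf{Gaussian reward model.} We call $(p,q)$ \emph{Gaussian with parameters $(r,s)$} if
\begin{equation}\label{eq:gauss}
p(y,y')=\Phi\Big(\frac{r(y)-r(y')}{\sqrt{s(y)^2+s(y')^2}}\Big),\qquad
q_j(y)=\Phi\Big(\frac{r(y)-\tau_j}{s(y)}\Big).
\end{equation}
For $k\ge2$ the parameters are unique \cite[Proposition 2]{fang}. The estimator of \cite{fang} minimizes the cross-entropy of the comparisons plus $\lambda$ times that of the grades. If \eqref{eq:gauss} holds and every response is graded, then $(r,s)$ is the unique minimizer of the population loss for every $\lambda>0$. The downstream policy maximizes $r$, or a lower quantile $r+\Phi^{-1}(\gamma)s$ with $\gamma<1/2$.

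\section{Identifiability}

We first characterize how far welfare is identified at given thresholds. For $a,b\in[0,\beta]$ let
\[
F(a,b)=\big(\psi(a-b),\ f_{\tau_1}(a)-f_{\tau_1}(b),\ \dots,\ f_{\tau_k}(a)-f_{\tau_k}(b)\big).
\]
A random pair $(a,b)$ in $[0,\beta]^2$ is \emph{balanced} if $\E F(a,b)=0$. Two responses with these utilities tie in comparisons and have the same grade distribution.

\begin{proposition}[Duality]\label{prop:dual}
For every $\tau$, $\beta$ and $D\ge1$, the following are equivalent.
\emph{(i)} Some method has distortion at most $D$.
\emph{(ii)} Every balanced pair satisfies $\E a\le D\,\E b$.
\emph{(iii)} Some $c=(c_0,\dots,c_k)\in\mathbb R^{k+1}$ satisfies
\begin{equation}\label{eq:cert}
c\cdot F(a,b)\ge a-Db\qquad\text{for all }a,b\in[0,\beta].
\end{equation}
The same holds for methods that see only $q$, with the first coordinate of $F$ and of $c$ deleted.
\end{proposition}

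We call such a vector $c$ a \emph{$D$-certificate}. Finding one is nearly the same as approximating the identity function in relative error.

\begin{lemma}[Reduction to one variable]\label{lem:one}
Let $H=c_0\psi+\sum_jc_jf_{\tau_j}$. If $c$ is a $D$-certificate, then
\begin{equation}\label{eq:sand}
t\le H(t)\le Dt\qquad(0\le t\le\beta).
\end{equation}
Conversely, if \eqref{eq:sand} holds and all entries of $c$ are nonnegative, then $c$ is a $(D+1)$-certificate.
\end{lemma}

Without anchors, these statements give the probit version of the bound in \cite{golz}:
\begin{equation}\label{eq:D0}
D_0(\beta)=\frac{\beta}{\sqrt\pi\,\psi(\beta)} .
\end{equation}
Indeed, \eqref{eq:sand} forces $c_0\ge\beta/\psi(\beta)$ and $D\ge c_0/\sqrt\pi$. With equality in both, concavity gives $c_0\psi(a-b)\ge\min\{a-b,D(a-b)\}\ge a-Db$.

\section{Methodology}\label{sec:method}

\textbf{Threshold placement.} Put
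\[
\rho=(\beta/\sqrt\pi)^{1/(k+1)},\qquad R=\max\{\rho,100\},\qquad \tau_j=\sqrt\pi\,R^j\quad(1\le j\le k).
\]
The constant $100$ is a convenience for the proofs and has not been optimized.

\textbf{Anchored game.} Define the skew-symmetric payoff
\begin{equation}\label{eq:game}
M(y,y')=2p(y,y')-1+\sum_{j=1}^kR^j\big(q_j(y)-q_j(y')\big),
\end{equation}
and extend it bilinearly to policies. Let $\Pi$ be a nonempty compact convex set of policies, such as the simplex or a KL ball around a reference policy. An \emph{anchored equilibrium} is a policy $\xi\in\Pi$ with $M(\xi',\xi)\le0$ for all $\xi'\in\Pi$. One exists by the minimax theorem and skew-symmetry.

The comparison term in \eqref{eq:game} accounts for utilities below $\tau_1$, and the $j$th anchor accounts for those between $\tau_j$ and $R\tau_j$. With two anchors, the method is Nash learning with bonuses $0$, $R$ and $R+R^2$ for the three grades.

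\section{Theory}

The results of this section use the model of Section~\ref{sec:pre}, except that Proposition~\ref{prop:rank} allows many labels per annotator.

\begin{proposition}[Guarantee of the anchored game]\label{prop:upper}
Let $k\ge1$ and use the thresholds of Section~\ref{sec:method}. For every population and every $\Pi$, each anchored equilibrium $\xi$ satisfies
\[
\max_{\xi'\in\Pi}W(\xi')\le\big(R+21\sqrt{\log R}\big)\,W(\xi).
\]
\end{proposition}

Our main theorem shows that no other thresholds or method can improve on this by more than the lower-order term.

\begin{theorem}[Optimal distortion with $k$ anchors]\label{thm:main}
There is an absolute constant $C$ such that, for all $k\ge1$ and $\beta>0$,
\[
\big|D_k(\beta)-\rho\big|\le C\sqrt{\log(2+\rho)},\qquad \rho=\Big(\frac\beta{\sqrt\pi}\Big)^{1/(k+1)} .
\]
In particular, $D_2(\beta)=(\beta/\sqrt\pi)^{1/3}+O(\sqrt{\log\beta})$. The distortion stays bounded as $\beta\to\infty$ if and only if $k=\Omega(\log\beta)$.
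\end{theorem}

In the Gaussian model, a third anchor adds nothing to identification. Here every further anchor lowers the exponent. The upper bound is also stable under sampling.

\begin{corollary}[Finite samples]\label{cor:finite}
Let $k\ge1$ and $\rho\ge100$. Suppose that each pair is compared $n_{\rm pref}$ times and each response is graded $n_{\rm anc}$ times. Let $\hat\xi$ be an anchored equilibrium for the empirical frequencies. For $t>0$ and $x=t+2\log N$, with probability at least $1-2e^{-t}$,
\[
\max_{\xi'\in\Pi}W(\xi')\le\big(\rho+21\sqrt{\log\rho}\big)W(\hat\xi)
+4\rho\sqrt{\frac x{n_{\rm pref}}}+4\beta\sqrt{\frac x{n_{\rm anc}}} .
\]
\end{corollary}

Next let $D_k^{\rm anc}(\beta)$ be defined like $D_k(\beta)$, for methods that see only the grades.

\begin{proposition}[Anchors alone]\label{prop:alone}
For fixed $k\ge1$, we have $D_k^{\rm anc}(\beta)=\Theta\big((\beta/\sqrt{\log\beta})^{1/k}\big)$ as $\beta\to\infty$.
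\end{proposition}

At the level of exponents, all the comparisons together are thus worth exactly one anchor. Both label types are needed to reach the cube root, although two anchors alone identify the Gaussian model. Finally, the exponent in Theorem~\ref{thm:main} does not depend on each annotator giving only one record, provided that the number $n$ of annotators satisfies $\log n=\beta^{o(1)}$.

\begin{proposition}[Full rankings]\label{prop:rank}
Fix $k\ge1$ thresholds, $\beta\ge2$ and $N=\lceil\beta\rceil$. Suppose that each of $n$ independent annotators draws one vector $U$, and reports its full ranking and the grades of all responses. For every procedure with output $\hat\xi$, some population has $\max_yW(y)>0$ and
\[
\max_yW(y)\ge\frac16\Big(\frac{\beta}{\sqrt{2\log(nN^2)}}\Big)^{1/(k+1)}\,\E W(\hat\xi).
\]
\end{proposition}

Appendix~\ref{app:aux} states the auxiliary lemmas, and Appendix~\ref{app:proofs} contains all proofs.

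\section{Examples}

The pipeline of \cite{fang} differs from Section~\ref{sec:method} in how it aggregates labels and in where it places thresholds. Either difference alone can restore linear distortion.

\subsection{An exact Gaussian fit}

\begin{theorem}\label{thm:gauss}
There is a function $e(\beta)\to0$ such that the following holds for all large $\beta$. Let $k\ge2$, and suppose that consecutive terms of $0<\tau_1<\dots<\tau_k<\beta$ differ by at least $8\sqrt{\log\beta}$. Then there is a population on two responses, with $u(1)$ and $u(2)$ independent, whose data satisfy \eqref{eq:gauss} exactly, and for which
\[
r(1)>r(2),\qquad s(1)<s(2),\qquad W(2)\ge(1-e(\beta))\frac{\beta}{\sqrt\pi}\,W(1)>0 .
\]
\end{theorem}

The fitted mean and every fitted lower quantile prefer response $1$, for every $\lambda>0$. No test of fit based on these labels has any power, because their law belongs to the Gaussian model. In the construction, a minority values response $2$ highly and the rest give it utility zero. The fit explains these grades by a very negative mean and a very large variance, so it assigns to the majority losses that no label has measured.

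For fixed $k\ge2$ and large $\beta$, the thresholds of Section~\ref{sec:method} satisfy the separation condition. The same labels then allow distortion $(1+o(1))\rho$. The constant in Theorem~\ref{thm:gauss} is the worst possible for maximizing $r$ on exactly Gaussian data. A maximizer of $r$ wins every comparison with probability at least $1/2$, so the certificate for \eqref{eq:D0} bounds its loss by $D_0(\beta)$.

\subsection{Quantile thresholds}

\begin{proposition}\label{prop:quant}
Fix $0<\gamma_1<\dots<\gamma_k<1$. For each population, let $\tau_j$ be the $\gamma_j$-quantile of $U(y)$ for a uniformly random response $y$. There is $c_\gamma>0$ such that, for all $\beta\ge1$, every method that receives $(\tau,p,q)$ has distortion at least $c_\gamma\beta$.
\end{proposition}

The order is tight by \eqref{eq:D0}. The result includes the quartile rule of \cite{fang}, applied to the annotators' own scores. Quantiles follow the bulk of the population, while most of the welfare can lie far above the highest threshold.

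\section{Conclusion}

For bounded utilities and Gaussian label noise, $k$ fixed anchors reduce the optimal distortion of comparison feedback to its $(k+1)$st root. The exact identification in \cite{fang} therefore becomes a cube-root approximation when the shape of disagreement is unrestricted. Geometric thresholds and a linear bonus attain it, while a Gaussian fit or quantile thresholds can lose it.

These are worst-case statements for one prompt, and they are informative for large $\beta$. They assume nonnegative utilities, a known noise scale, and thresholds shared by all annotators. Theorem~\ref{thm:main} does not cover thresholds that are randomized or adapted to the data. We have not treated anchors supplied by an external judge.

\appendix

\section{Auxiliary results}\label{app:aux}

Lemma~\ref{lem:stair} describes a smooth staircase that moves back and forth between the lines $t$ and $Rt$. It gives the upper bound. It also gives the lower bound, because a substantially better function would cross it more often than Lemma~\ref{lem:sign} allows. Lemma~\ref{lem:coef} limits cancellation between the comparison term and anchors with negative weights.

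\begin{lemma}[Staircase]\label{lem:stair}
Let $R\ge100$, $L=3\sqrt{\log R}$ and $\eta=L/R$. For $\sigma_0\ge1$ and an integer $m\ge0$, put
\[
\sigma_j=\sigma_0R^j,\qquad\sigma_j^\pm=\sigma_j\pm L,\qquad S=\sum_{j=1}^m\sigma_{j+1}f_{\sigma_j}.
\]
Then $3/R\le\eta\le1/12$, and the following hold.
\begin{enumerate}
\item[(i)] $S(t)\le t/R$ for $0\le t\le\sigma_1^-$.
\item[(ii)] $\sigma_1+S(\sigma_j^-)\le(1+3\eta)\sigma_j^-$ for $1\le j\le m+1$.
\item[(iii)] $S(\sigma_j^+)\ge(1-2\eta)R\sigma_j^+$ for $1\le j\le m$.
\item[(iv)] Suppose that $0\le g(t)\le\min\{1,t/\sigma_0\}$ for $t\ge0$, and $\sigma_1g(t)\ge(1-2\eta)t$ on $[0,\sigma_1^+]$. Then
\[
(1-2\eta)t\le\sigma_1g(t)+S(t)\le(1+3\eta)Rt\qquad(0\le t\le\sigma_{m+1}).
\]
\end{enumerate}
\end{lemma}

\begin{lemma}[Sign rule]\label{lem:sign}
Let $\mu$ be a nonnegative measure on $\mathbb R$ with finite moments of all orders. For an integer $n\ge0$ and real $a_i,\theta_i$, let
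\[
g(t)=\sum_{i=1}^na_i\varphi(t-\theta_i)-\int\varphi(t-\theta)\,\mu(d\theta).
\]
There are no $2n+1$ increasing points at which $g$ has the strict signs $+,-,\dots,-,+$.
\end{lemma}

\begin{lemma}[Comparison coefficient]\label{lem:coef}
Let $H=c_0\psi+\sum_{j=1}^kc_jf_{\tau_j}$, with arbitrary real coefficients and thresholds, and let $T=4k+1$. If $|H(t)|\le Dt$ on $[0,T]$, then $|c_0|\le C_0e^{T^2}D$ for an absolute constant $C_0$.
\end{lemma}

\section{Proofs}\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:dual}}

\emph{(i) implies (ii).} Given a balanced pair, assign utility $a$ to one response $y^*$ and utility $b$ to all the others. Then $p\equiv1/2$ and $q_j(y)$ does not depend on $y$. The method returns the same $\xi$ for every position of $y^*$, so we may choose $y^*$ with $\xi(y^*)\le1/N$. Hence $\E a\le D(\E b+\E a/N)$. Let $N\to\infty$.

\emph{(ii) implies (iii).} Let $K$ be the convex hull of $\{(F(a,b),a-Db):a,b\in[0,\beta]\}$. It is compact. Its projection $K_0$ onto the $F$-coordinates is symmetric, since $F(b,a)=-F(a,b)$. Thus $0$ lies in the relative interior of $K_0$. The function $v(x)=\max\{t:(x,t)\in K\}$ is finite and concave on $K_0$, and $v(0)\le0$ by (ii). A finite concave function has a supergradient at every relative interior point of its domain \cite[Theorem 23.4]{rock}. So some $c$ satisfies $v(x)\le v(0)+c\cdot x\le c\cdot x$ on $K_0$. This gives \eqref{eq:cert}.

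\emph{(iii) implies (i).} The skew-symmetric matrix
\[
M_c(y,y')=c_0\big(2p(y,y')-1\big)+\sum_jc_j\big(q_j(y)-q_j(y')\big)=\E\,c\cdot F(u(y),u(y'))
\]
is a function of the data. By \eqref{eq:cert}, all policies satisfy
\begin{equation}\label{eq:lin}
W(\xi')-D\,W(\xi)\le M_c(\xi',\xi).
\end{equation}
By the minimax theorem, some $\xi$ makes the right side nonpositive for every $\xi'$.

All three arguments remain valid when $p$ and the first coordinate are deleted. \qed

\subsection{Proof of Lemma~\ref{lem:one}}

Taking $(a,b)=(t,0)$ and $(0,t)$ in \eqref{eq:cert} gives \eqref{eq:sand}. Conversely, let $c\ge0$. If $a\ge b$, concavity gives $\psi(a-b)\ge\psi(a)-\psi(b)$, so $c\cdot F(a,b)\ge H(a)-H(b)\ge a-Db$. If $a<b$, then $\psi(a-b)\ge-\psi(b)$ and $f_{\tau_j}(a)\ge0$. Hence $c\cdot F(a,b)\ge-H(b)\ge-Db\ge a-(D+1)b$. \qed

\subsection{Proof of Lemma~\ref{lem:stair}}

The ratio $\eta$ decreases in $R$ and is below $1/12$ at $R=100$. Also $L\ge3$ and $e^{-L^2/2}\le R^{-4}$. For $j\ge1$ we have $\sigma_j\ge R$, so $(1-\eta)\sigma_j\le\sigma_j^\pm\le(1+\eta)\sigma_j$.

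\textbf{Step 1: Upper bounds.} Let $0\le n<m$ and $0<t\le\sigma_{n+1}^-$. Consider $j=n+1+i$ with $i\ge0$. The function $f_{\sigma_j}$ is convex on $[0,\sigma_j]$ and vanishes at $0$. Moreover, $\sigma_j-\sigma_{n+1}^-=L+\sigma_{n+1}(R^i-1)\ge(i+1)L$. Therefore
\[
\frac{\sigma_{j+1}f_{\sigma_j}(t)}t\le\frac{\sigma_{j+1}}{\sigma_{n+1}^-}\,\bar\Phi\big((i+1)L\big)\le2R^{-3(i+1)}.
\]
These bounds sum to at most $1/R$, and the case $n=0$ proves (i). We bound the terms with $j\le n$ by using $f_{\sigma_j}\le1$ and summing a geometric series. This gives
\begin{equation}\label{eq:stair}
\sigma_1+S(t)\le(1+2/R)\,\sigma_{n+1}+t/R\qquad(0\le t\le\sigma_{n+1}^-).
\end{equation}
For $n=m$, the same inequality holds for all $t\ge0$. Since
\begin{equation}\label{eq:arith}
\frac{1+2/R}{1-\eta}+\frac1R\le1+3\eta,
\end{equation}
taking $n=j-1$ and $t=\sigma_j^-$ proves (ii).

\textbf{Step 2: Lower bounds.} For $1\le j\le m$ and $t\ge\sigma_j^+$, we have $f_{\sigma_j}(t)\ge1-2\bar\Phi(L)\ge1-\eta$. Hence $S(t)\ge(1-\eta)\sigma_{j+1}$. Since $(1-\eta)/(1+\eta)\ge1-2\eta$, this proves (iii). It also gives $S(t)\ge(1-2\eta)t$ on $[\sigma_j^+,\sigma_{j+1}^+]$.

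\textbf{Step 3: Part (iv).} The lower bound follows from Step 2 and the hypothesis on $g$. For $t\le\sigma_1^-$, the upper bound follows from $\sigma_1g(t)\le Rt$ and (i). If $m=0$, the bound $\sigma_1g(t)\le Rt$ suffices for all $t$. In the remaining case, take the largest $n\in\{1,\dots,m\}$ with $\sigma_n^-\le t$. Then $\sigma_{n+1}\le Rt/(1-\eta)$, and \eqref{eq:stair} and \eqref{eq:arith} finish the proof. \qed

\subsection{Proof of Lemma~\ref{lem:sign}}

We use induction on $n$. For $n=0$ we have $g\le0$. Let $n\ge1$, and suppose that the sign pattern occurs. It also occurs for $h(t)=e^{-\theta_nt}g(t)/\varphi(t)$. By the mean value theorem, $h'$ has signs $-,+,\dots,-,+$ at $2n$ increasing points. Hence $h''$ has signs $+,-,\dots,+$ at $2n-1$ increasing points. Using $\varphi(t-\theta)/\varphi(t)=e^{\theta t-\theta^2/2}$, we find
\[
e^{\theta_nt}\varphi(t)h''(t)=\sum_{i=1}^{n-1}a_i(\theta_i-\theta_n)^2\varphi(t-\theta_i)-\int\varphi(t-\theta)(\theta-\theta_n)^2\mu(d\theta).
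\]
This contradicts the case $n-1$. \qed

\subsection{Proof of Lemma~\ref{lem:coef}}

Write $h=H'/\varphi$, so that $h(t)=\sqrt2c_0e^{t^2/4}+\sum_ja_je^{\tau_jt}$ for some real $a_j$. Choose a unit vector $(x_0,\dots,x_k)$ with $\sum_ix_ie^{2i\tau_j}=0$ for $j=1,\dots,k$. With $\chi(v)=6v(1-v)$, put
\[
J=\sum_{i,l=0}^kx_ix_l\int_0^1\chi(v)\,h(v+2i+2l)\,dv .
\]
The terms $a_je^{\tau_jt}$ contribute zero to $J$. For the remaining term, use
\[
\tfrac14(v+2i+2l)^2=\tfrac18(v+4i)^2+\tfrac18(v+4l)^2-(i-l)^2 .
\]
The matrix $(e^{-(i-l)^2})$ has smallest eigenvalue at least $1-2\sum_{n\ge1}e^{-n^2}>1/5$. The vector with entries $x_ie^{(v+4i)^2/8}$ has norm at least $1$, and $\int_0^1\chi=1$. Thus $|J|\ge\sqrt2|c_0|/5$.

On the other hand, $\chi$ vanishes at $0$ and $1$. For $0\le n\le4k$, integration by parts gives
\[
\Big|\int_0^1\chi(v)h(v+n)\,dv\Big|=\Big|\int_0^1\Big(\frac{\chi(v)}{\varphi(v+n)}\Big)'H(v+n)\,dv\Big|\le\sqrt{2\pi}\,(6+2T)\,e^{T^2/2}DT .
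\]
Since $(\sum_i|x_i|)^2\le k+1\le T$, we obtain $|J|=O(T^3e^{T^2/2}D)=O(e^{T^2}D)$. \qed

\subsection{Proofs of Proposition~\ref{prop:upper} and Corollary~\ref{cor:finite}}

Apply Lemma~\ref{lem:stair}(iv) with $\sigma_0=\sqrt\pi$, $m=k$ and $g=\psi$. Then $\sigma_j=\tau_j$ for $1\le j\le k$, and $\sigma_{k+1}\ge\beta$. The first hypothesis on $g$ follows from \eqref{eq:psi}. For the second, $\sigma_1^+\ge2L$ gives $\psi(\sigma_1^+)\ge1-e^{-L^2}\ge1-\eta$. By concavity, $\sigma_1\psi(t)\ge t(1-\eta)/(1+\eta)\ge(1-2\eta)t$ on $[0,\sigma_1^+]$.

Since $(1+3\eta)/(1-2\eta)\le1+6\eta$, the function $H=(\sigma_1\psi+S)/(1-2\eta)$ satisfies \eqref{eq:sand} with $D=R+6L$. Its coefficient vector is $c=\kappa(1,R,\dots,R^k)$, where $\kappa=\sigma_1/(1-2\eta)$. By Lemma~\ref{lem:one}, $c$ is an $(R+7L)$-certificate. As $M_c=\kappa M$, inequality \eqref{eq:lin} proves the proposition.

For the corollary, $R=\rho$ and $\kappa\le1.2\sqrt\pi\rho$. The bonus $\sum_j\rho^j\mathbf 1\{U(y)\ge\tau_j\}$ lies in $[0,2\rho^k]$. Apply Hoeffding's inequality to each of the at most $N^2$ empirical means. With probability at least $1-2e^{-t}$, every entry of the empirical payoff matrix is within
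\[
\Delta=\sqrt{2x/n_{\rm pref}}+2\rho^k\sqrt{2x/n_{\rm anc}}
\]
of the corresponding entry of $M$. On this event, $M_c(\xi',\hat\xi)\le\kappa\Delta$ for all $\xi'\in\Pi$. The claim follows from \eqref{eq:lin} and $\sqrt\pi\rho^{k+1}=\beta$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

The upper bound is Proposition~\ref{prop:upper}. For the lower bound, by enlarging $C$ we may assume that $\rho$ exceeds any given absolute constant. Fix arbitrary thresholds and a method with distortion $D$. We may also assume $D\le\rho$. By Proposition~\ref{prop:dual} and Lemma~\ref{lem:one}, some $H=c_0\psi+\sum_jc_jf_{\tau_j}$ satisfies \eqref{eq:sand}. In the notation of Lemma~\ref{lem:stair}, we will use
\begin{equation}\label{eq:ratios}
\frac{1+3\eta}{1+4\eta}<1-\frac1R,\qquad\frac{1-2\eta}{1+4\eta}\,R\ge R-6L .
\end{equation}

\textbf{Step 1: All of $c_1,\dots,c_k$ are positive.} Take the staircase with $R=\rho$, $\sigma_0=\sqrt\pi$ and $m=k$, so that $\sigma_{k+1}=\beta$. Put
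\[
G=\frac{\sigma_1\psi+S}{1+4\eta},\qquad\tilde c_0=\frac{\sigma_1}{1+4\eta}.
\]
Suppose that $D<R-6L$. By Lemma~\ref{lem:stair}(ii), (iii) and \eqref{eq:ratios},
\[
G(\sigma_j^-)<\sigma_j^-\quad(1\le j\le k+1),\qquad G(\sigma_j^+)>D\sigma_j^+\quad(1\le j\le k).
\]
Also $G'(0)\ge R/(1+4\eta)>D$, so $G(t_*)>Dt_*$ for some $t_*\in(0,\sigma_1^-)$. Thus $H-G$ vanishes at $0$ and has signs $-,+,\dots,-,+$ at
\[
t_*<\sigma_1^-<\sigma_1^+<\dots<\sigma_k^+<\sigma_{k+1}^- .
\]
Its derivative therefore has signs $-,+,\dots,-,+$ at $2k+2$ increasing points.

Both $S'$ and $\psi'$ are nonnegative mixtures of translates of $\varphi$, the latter by \eqref{eq:psi}. If $c_0\le\tilde c_0$, then $(H-G)'$ has the form in Lemma~\ref{lem:sign} with $n=k$ and centers $\tau_1,\dots,\tau_k$. The last $2k+1$ signs contradict that lemma. If $c_0>\tilde c_0$, then $(G-H)'$ has this form with centers $\sigma_1,\dots,\sigma_k$, because $c_1,\dots,c_k$ are positive. Now the first $2k+1$ signs give a contradiction. Hence $D\ge\rho-18\sqrt{\log\rho}$.

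In the remaining steps, at most $k-1$ of $c_1,\dots,c_k$ are positive.

\textbf{Step 2: Remove the comparison term.} Since $\beta\ge\rho^{k+1}\ge4k+1$, Lemma~\ref{lem:coef} gives $|c_0|\le C_0e^{(4k+1)^2}\rho$. By \eqref{eq:psi}, there is an absolute constant $C_1$ such that
\[
|c_0|\,(1-\psi(t))\le1\qquad\text{for }t\ge t_0:=C_1\big(k+\sqrt{\log\rho}\big).
\]
So $\tilde H=c_0+\sum_jc_jf_{\tau_j}$ satisfies $t-1\le\tilde H(t)\le Dt+1$ for $t_0\le t\le\beta$.

\textbf{Step 3: Choose a staircase above $t_0$.} Put $\sigma_1=\max\{t_0,\sqrt\pi\rho\}$ and $x=\sigma_1/(\sqrt\pi\rho)\ge1$. Let $R=\rho x^{-1/k}$ and $\sigma_0=\sigma_1/R$. Then $R\le\rho$, $\sigma_0\ge1$ and $\sigma_{k+1}=\sigma_1R^k=\beta$. If $x=1$, then $R=\rho$. Otherwise $x\le t_0/\rho$, and $x^{-1/k}\ge1-(\log x)/k\ge1-x/k$. In both cases,
\[
R\ge\rho-t_0/k\ge\rho-2C_1\sqrt{\log\rho}\ge100 .
\]
Let $S$ be the staircase with these parameters and $m=k$, and put $G=S/(1+4\eta)$.

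\textbf{Step 4: Count crossings.} Suppose that $D+1<R-6L$. The $2k$ points
\[
\sigma_1^+<\sigma_2^-<\dots<\sigma_k^+<\sigma_{k+1}^-
\]
lie in $[\max\{t_0,R\},\beta]$. At these points, Lemma~\ref{lem:stair}(ii), (iii) and \eqref{eq:ratios} give
\[
G(\sigma_j^+)>(D+1)\sigma_j^+\ge\tilde H(\sigma_j^+),\qquad G(\sigma_j^-)<(1-1/R)\sigma_j^-\le\sigma_j^--1\le\tilde H(\sigma_j^-).
\]
Hence $(\tilde H-G)'$ has signs $+,-,\dots,+$ at $2k-1$ increasing points. But this derivative has the form in Lemma~\ref{lem:sign} with $n=k-1$, since at most $k-1$ of $c_1,\dots,c_k$ are positive. This is a contradiction. Therefore
\[
D\ge R-6L-1\ge\rho-(2C_1+19)\sqrt{\log\rho}.
\]
The bounds in Steps 1 and 4 do not depend on $\tau$, which proves the theorem. \qed

\subsection{Proof of Proposition~\ref{prop:alone}}

We use Proposition~\ref{prop:dual} and Lemma~\ref{lem:one} with $c_0=0$. In both parts, $m=k-1$, $\sigma_k=\beta$ and $R=\Theta((\beta/\sqrt{\log\beta})^{1/k})$. In particular, $R\ge100$ for large $\beta$.

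\textbf{Upper bound.} Choose $R$ so that $\theta R^k=\beta$, where $\theta=\sqrt{2\log R}>3$. Take $\sigma_0=\theta$ and $g=f_\theta$. Convexity on $[0,\theta]$ and $g\le1$ give $g(t)\le t/\theta$. On $[0,2\theta]$ we have $\sigma_1g'\ge\theta R\varphi(\theta)=\theta/\sqrt{2\pi}\ge1$. For $t\ge2\theta$ we have $g(t)\ge1-2\bar\Phi(\theta)\ge1-\eta$. Thus the hypotheses of Lemma~\ref{lem:stair}(iv) hold. The $k$ thresholds $\theta,\sigma_1,\dots,\sigma_{k-1}$ give distortion at most $R+7L$.

\textbf{Lower bound.} Choose $R$ so that $3LR^k=\beta$, and take $\sigma_0=3L$. Put $G=(\sigma_1f_{2L}+S)/(1+4\eta)$. Suppose that $H=\sum_{j=1}^kc_jf_{\tau_j}$ satisfies \eqref{eq:sand} with $D<R-6L$. By Lemma~\ref{lem:stair}(i), $G(L)\le3LR^{-3}+L/R<L$. Since $f_{2L}(3L)\ge1-\eta$, we also have $G(3L)>3LD$. Together with parts (ii) and (iii), this shows that $H-G$ has signs $+,-,\dots,+$ at the $2k+1$ points
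\[
L<3L<\sigma_1^-<\sigma_1^+<\dots<\sigma_k^- .
\]
It vanishes at $0$, so its derivative has the same sign pattern at $2k+1$ points. This contradicts Lemma~\ref{lem:sign} with $n=k$. \qed

\subsection{Proof of Proposition~\ref{prop:rank}}

Let $\Delta=\sqrt{2\log(nN^2)}\ge1$ and $Q=(\beta/\Delta)^{1/(k+1)}$. The claim is trivial if $Q\le6$, so assume $6<Q\le N$. One of the $k+1$ intervals $(\Delta Q^i,\Delta Q^{i+1})$, $0\le i\le k$, contains no threshold. Call it $(v,Qv)$, and put $b=2v$ and $a=Qv/2$.

In the population $P_0$, an annotator picks a uniformly random favorite, with utility $b$, and gives all other responses utility $0$. The population $P_y$ is the same, except that $y$ has utility $a$ when it is the favorite. Couple these populations through the same favorites and noises. All $nN$ noises lie in $(-\Delta,\Delta)$ except with probability at most $nNe^{-\Delta^2/2}=1/N$. On that event, every favorite has perceived utility in $(v,Qv)$ and is ranked first. The reports under $P_0$ and $P_y$ then coincide.

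Choose $y$ with $\E_{P_0}\hat\xi(y)\le1/N$, so that $\E_{P_y}\hat\xi(y)\le2/N$. Under $P_y$, response $y$ has welfare $a/N$ and the others have welfare $b/N$. Hence $\E W(\hat\xi)/W(y)\le b/a+2/N\le6/Q$. \qed

\subsection{Proof of Theorem~\ref{thm:gauss}}

All estimates hold as $\beta\to\infty$, uniformly in $k$ and $\tau$. Put $z=\sqrt{\log\beta}$ and $\delta=\bar\Phi(z)\sim(2\pi\beta\log\beta)^{-1/2}$. Note that $1/\beta=o(\delta)$.

\textbf{Step 1: Choose the Gaussian parameters.} Set
\[
r(1)=-z\beta^2,\qquad s(1)=\beta^2/2,\qquad r(2)=-z\beta^2-\beta,\qquad s(2)=\beta^2 .
\]
The thresholds cut $\mathbb R$ into intervals $I_0,\dots,I_k$, listed in increasing order. Let $v^y$ be the row vector of their probabilities under $\mathcal N(r(y),s(y)^2)$. For $t\in[0,\beta]$, the score $(t-r(y))/s(y)$ lies in $[2z,2z+2/\beta]$ if $y=1$, and in $[z,z+2/\beta]$ if $y=2$. Consequently,
\[
1-v^1_0\le\beta^{-2},\qquad 1-v_0^2=(1+o(1))\delta,\qquad v_k^2=(1+o(1))\delta .
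\]
Every $I_i$ contains a unit subinterval of $[0,\beta]$. So every entry of $v^1$ and $v^2$ is at least $\varphi(2z+2/\beta)/\beta^2\ge\beta^{-5}$.

\textbf{Step 2: Match the grades exactly.} For $x\in[0,1]$, let $x_0=x$ and $x_k=\beta$, and let $x_i$ be the midpoint of $I_i$ for $0<i<k$. Each $x_i$ lies in $I_i$ at distance at least $4z$ from every threshold. The stochastic matrix $K(x)_{il}=\PP(x_i+\epsilon\in I_l)$ therefore satisfies $\|K(x)-I\|\le2\beta^{-8}$ in the maximum row-sum norm. It is invertible, and $w^y(x)=v^yK(x)^{-1}$ is continuous in $x$. The entries of $w^y(x)$ sum to one, and $\|w^y(x)-v^y\|_1\le4\beta^{-8}$. By Step 1, $w^y(x)$ is a probability vector.

Let $u(1)$ have weights $w^1(x)$ on $(x,x_1,\dots,x_k)$. Independently, let $u(2)$ have weights $w^2(0)$ on $(0,x_1,\dots,x_k)$. For every $x$, the anchor equations in \eqref{eq:gauss} hold exactly.

\textbf{Step 3: Match the comparison exactly.} We have $\PP(u(1)\ne x)=O(\beta^{-2})$. Both $\PP(u(2)\ne0)$ and $\PP(u(2)=\beta)$ equal $(1+o(1))\delta$. Thus, uniformly in $x\in[0,1]$,
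\[
2p(1,2)-1=\E\psi(u(1)-u(2))=(1-O(\delta))\,\psi(x)-(1+o(1))\,\delta .
\]
This quantity is continuous in $x$, is negative at $x=0$, and tends to $\psi(1)>0$ at $x=1$. The value required by \eqref{eq:gauss} is $2\Phi(2/(\sqrt5\beta))-1$, which is positive and $o(\delta)$. By the intermediate value theorem, some $x>0$ attains it. This $x$ satisfies $\psi(x)=(1+o(1))\delta$, so $x=(1+o(1))\sqrt\pi\,\delta$.

\textbf{Step 4: Compare welfare.} We conclude that
\[
0<W(1)\le x+O(1/\beta)=(1+o(1))\sqrt\pi\,\delta,\qquad W(2)\ge(1-o(1))\,\beta\delta .
\]
Dividing these bounds proves the theorem. \qed

\subsection{Proof of Proposition~\ref{prop:quant}}

Let $b$ be uniform on $[0,1]$, and let $\tau_j$ be the $\gamma_j$-quantile of $b+\epsilon$. These thresholds are distinct and do not depend on $\beta$. Put $g_0(t)=\E\psi(t-b)$ and $g=(g_0,f_{\tau_1},\dots,f_{\tau_k},1)^\top$.

The coordinates of $g$ are linearly independent on $[0,1]$. Indeed, a linear relation extends to $\mathbb R$ by analyticity. Differentiate it and let $t\to\infty$. For $t\ge1$ we have $g_0'(t)\ge e^{-t^2/4}/\sqrt\pi$, which dominates every $\varphi(t-\tau_j)$. The coefficient of $g_0$ must therefore vanish. The coefficients of $f_{\tau_k},\dots,f_{\tau_1}$ vanish in turn for the same reason, and then so does the constant.

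Hence $\Gamma=\int_0^1gg^\top dt$ is invertible. Define
\[
h(t)=g(t)^\top\Gamma^{-1}\big(g(\beta)-\E g(b)\big).
\]
All coordinates of $g$ are bounded by $1$, so $|h|\le C_\gamma$ for a constant independent of $\beta$. Let $\delta=1/(1+C_\gamma)$. Consider the measure with an atom of mass $\delta$ at $\beta$ and density $1-\delta-\delta h\ge0$ on $[0,1]$. The integral of $g$ against it is
\[
\delta g(\beta)+(1-\delta)\E g(b)-\delta\big(g(\beta)-\E g(b)\big)=\E g(b).
\]
The last coordinate shows that it is a probability measure. Let $a$ have this law, independently of $b$. Then $\E f_{\tau_j}(a)=\E f_{\tau_j}(b)$. Also $\E\psi(a-b)=\E g_0(a)=\E g_0(b)=0$, because $\psi$ is odd. So $(a,b)$ is balanced.

Give utility $a$ to one response and $b$ to all the others. Every response has $\PP(U(y)<\tau_j)=\gamma_j$, so the quantile rule returns $\tau$ wherever the special response is placed. The first part of the proof of Proposition~\ref{prop:dual} now shows that every method has distortion at least $\E a/\E b\ge2\delta\beta$. \qed

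\end{document}
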